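\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE\bf Deterministic privacy in consensus networks: an exact characterization, and a sharp gap to stochastic privacy for weighted averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what deterministic obfuscation can hide when a network computes a function of private inputs, and how far that guarantee is from stochastic privacy. We consider round-based algorithms without pre-shared keys over strongly connected broadcast digraphs, and any family of passive, computationally unbounded eavesdroppers. The transmissions that an eavesdropper misses group the non-colluding agents into cells. We prove three results. (a) For an arbitrary function, a convergent algorithm can make every output-preserving change of inputs within a cell undetectable if and only if any two such changes in disjoint cells also preserve the output when made together. (b) The weighted average with private weights meets this condition on every network. Yet, for independent uniform inputs, every randomized algorithm with root-mean-square error $\delta$ leaks a total of at least $(1-o(1))\log\log(1/\delta)$ nats about the weights of any two agents in disjoint cells. Here, the leakage about an agent is measured given the other agents' inputs. (c) On every network, the achievable leakages, in units of $\log\log(1/\delta)$, are exactly the fractional vertex covers of the graph that joins disjoint cells.
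\end{abstract}

\section{Introduction}
Agents that agree on a function of their private data have to exchange signals, and these signals usually say more than the agreed value does. Two kinds of guarantee are used to limit the excess. A \emph{stochastic} guarantee assumes that the agents draw their obfuscation signals from known distributions, and bounds the information that an eavesdropper gains. A \emph{deterministic} guarantee assumes only that the signals are admissible, and asks that every observation can also be explained by other data and other admissible signals.

Rezazadeh and Kia~\cite{RK} developed the deterministic approach for the continuous-time Laplacian average consensus algorithm. They showed that a fully informed eavesdropper identifies an agent's value exactly when it hears all signals entering and leaving that agent. They argued that their guarantee is stronger than the stochastic ones, and they proposed to carry it over to distributed optimization. This raises two questions. Which computations admit deterministic privacy, by any algorithm? And does such a guarantee turn into a stochastic one when the signals are drawn from a well-chosen distribution? We answer the first question for all functions, and the second for the weighted average, which is the simplest distributed optimization problem.

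\emph{Literature review}: For the plain average, stochastic guarantees are given in~\cite{Mo,NTC1,GKC}. Guarantees based on alternative explanations appear in~\cite{RK,Wang,EK} and, for optimization, in~\cite{GV}. Gupta et al.~\cite{GGCV} protect the coefficients of local costs statistically, up to their sums, when the colluders do not form a vertex cut. Nozari et al.~\cite{NTC2} show that stable optimization dynamics with vanishing message noise cannot be differentially private. Their argument compares costs with different minimizers, whereas the leakage found here goes beyond what the minimizer reveals. Yu et al.~\cite{Yu} give leakage lower bounds for exact maximum and median consensus.

In cryptography, the condition in our first theorem is the classical corners condition, which is necessary for private two-party computation~\cite{CK}. For terminating, perfectly private protocols it is not sufficient~\cite{Kush}, and for many parties even the full two-party criterion on all bipartitions is not sufficient~\cite{CI}. A notion similar to deterministic privacy was studied for secret sharing in~\cite{BF}. The role of hypergraph connectivity under local broadcast goes back to~\cite{FY}.

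\emph{Statement of contributions}: Both of our theorems are stated through the \emph{cells} of the eavesdroppers, which refine the islands of~\cite{RK}. Theorem~\ref{thm:det} shows that the corners condition on pairs of disjoint cells is necessary and sufficient for deterministic privacy. It holds for every function, every strongly connected digraph and every family of eavesdroppers. Additive obfuscation of finite duration always suffices, although our general algorithm uses discontinuous encodings.

Theorem~\ref{thm:sto} determines the leakage region of weighted averaging, to first order and for uniform inputs, on the same class of networks. Its lower bound places no restriction on the number of rounds, the message alphabets or the noise distributions. As soon as two cells are disjoint, computing $n$ digits of the average gives away about $\log n$ digits' worth of information on the weights. Deterministic privacy therefore need not yield bounded leakage under \emph{any} independent randomization. We are not aware of an earlier characterization of either kind.

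\section{Preliminaries}
Logarithms are natural, $s_+=\max\{s,0\}$, and $\|X\|_2=(\E X^2)^{1/2}$. We write $I$ for mutual information and $h$ for differential entropy. Superscripts mark local variables. For a profile $r=(r^1,\dots,r^N)$, its restriction to a set $S$ of agents is $r^S$, and $r^{-i}$ is the profile without $r^i$.

\emph{Graph theory}: The agents $\VV=\{1,\dots,N\}$, $N\ge2$, communicate over a known strongly connected digraph. A transmission of agent $j$ is heard by its \emph{audience} $B^j$, which consists of $j$ and the agents that listen to $j$. By strong connectivity, any value can be \emph{published}, that is, relayed to all agents. A \emph{fractional vertex cover} of an undirected graph is a nonnegative vector $\lambda$ on its vertices with $\lambda_c+\lambda_{c'}\ge1$ on every edge $\{c,c'\}$.

\section{Problem formulation}
Agent $i$ has an input $r^i$ in a nonempty set $R^i$ of cardinality at most that of $\mathbb{R}$. This allows numbers, vectors and continuous cost functions. The agents want to agree on $F(r)$, where $F:\prod_iR^i\to\mathbb{R}^d$.

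\begin{defn}[Algorithm]
Each agent privately picks an obfuscation $\omega^i$ from a nonempty admissible set. In round $t=0,1,\dots$ it broadcasts a message $y^i(t)$ and holds an output. Both are functions of $t$, $r^i$, $\omega^i$ and the messages it heard in earlier rounds. The algorithm \emph{computes} $F$ if all outputs converge to $F(r)$ for all inputs and all admissible choices. In a \emph{randomized} algorithm, all spaces are standard Borel, all maps are Borel, and the $\omega^i$ are random seeds, independent of each other and of $r$.
\end{defn}

A message may be a whole segment of a signal. Continuous-time algorithms with any fixed positive link delay are thus included.

\begin{defn}[Eavesdroppers and cells]
An eavesdropper $e$ consists of a possibly empty set $\CC_e$ of colluding agents and a set $\OO_e\supseteq\{j:B^j\cap\CC_e\ne\emptyset\}$ of overheard agents. It knows the algorithm. Its \emph{view} consists of $(r^i,\omega^i)$, $i\in\CC_e$, and all messages of the agents in $\OO_e$.

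Join two agents if they lie in a common audience $B^j$ with $j\notin\OO_e$. Each colluder is then a connected component by itself. The other components are the \emph{cells} of $e$.
\end{defn}

We fix a family of eavesdroppers, which do not share their views with each other. A cell is written $c=(e,S)$, or just $S$. By construction,
\begin{equation}\label{eq:cut}
B^j\text{ meets both }S\text{ and }\VV\setminus S\quad\Longrightarrow\quad j\in\OO_e .
\end{equation}
The \emph{disjointness graph} has the cells of all eavesdroppers as its vertices. Two cells are adjacent when they have no agent in common.

\begin{defn}[Deterministic privacy]\label{def:det}
Let $\mathcal{Y}_e(r)$ be the set of views of $e$ that can occur on input $r$. An algorithm that computes $F$ is \emph{deterministically private} if $\mathcal{Y}_e(r)=\mathcal{Y}_e(r')$ whenever $F(r)=F(r')$ and $r,r'$ differ only within one cell of $e$. It is \emph{fully} deterministically private if this holds whenever $F(r)=F(r')$ and $r,r'$ agree on $\CC_e$.
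\end{defn}

For the average of real numbers, this gives arbitrarily distant alternative values to every agent whose cell is not a singleton. These are exactly the agents that~\cite{RK} protects against a fully informed eavesdropper.

For the stochastic question we take $r^i=(w^i,u^i)$ and
\begin{equation}\label{eq:wa}
F(r)=x^\star=\frac{\sum_iu^i}{\sum_iw^i}.
\end{equation}
This is the average of the values $u^i/w^i$ with weights $w^i$. It is also the minimizer of $\sum_i(\frac12w^ix^2-u^ix)$.

\begin{defn}[Accuracy and leakage]\label{def:sto}
Let the $r^i$ be independent and uniform on $[1,2]\times[0,1]$. A randomized algorithm, run for a fixed finite number of rounds, is \emph{$\delta$-accurate} if the final output $\hat x^i$ of every agent satisfies $\|\hat x^i-x^\star\|_2\le\delta$. The \emph{leakage} of agent $i\notin\CC_e$ to $e$ is
\[
\Lambda_e^i=I(w^i;\text{view of }e\mid r^{-i}).
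\]
\end{defn}

As in differential privacy, the eavesdropper is given the other agents' inputs. The result itself accounts for a bounded amount only. Indeed, $x^\star\in[0,1]$, and its density given $(w^i,r^{-i})$ is at most $2N$, so
\begin{equation}\label{eq:ideal}
I(w^i;x^\star\mid r^{-i})\le\log(2N).
\end{equation}

\section{Privacy preservation evaluation}
\subsection{Deterministic privacy}
We say that $F$ satisfies the \emph{corners condition} if the following holds for any two disjoint cells $S,S'$, of the same or of different eavesdroppers. Let $r'$ differ from $r$ only on $S$, let $r''$ differ from $r$ only on $S'$, and let $r'''$ result from making both changes. Then
\begin{equation}\label{eq:corner}
F(r)=F(r')=F(r'')\quad\Longrightarrow\quad F(r''')=F(r).
\end{equation}

\begin{lem}[Splicing executions]\label{lem:splice}
Partition $\VV$ into blocks and choose one execution for each block. Suppose that, for each $j$, the messages of $j$ are the same in the executions of all blocks that $B^j$ meets. Give every agent its input and obfuscation from the execution of its block. Then every agent hears, sends and outputs the same as in that execution.
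\end{lem}
\begin{IEEEproof}
If the claim holds before round $t$, each agent sends in round $t$ the message of its block's execution. By hypothesis, this is also what each listener hears in the execution of the listener's block.
\end{IEEEproof}

\begin{thm}[Characterization of deterministic privacy]\label{thm:det}
For every $F$, every strongly connected digraph and every family of eavesdroppers:
\begin{itemize}
\item[(a)] A deterministically private algorithm exists if and only if $F$ satisfies the corners condition.
\item[(b)] A fully deterministically private algorithm exists if and only if, in addition, for every $e$, each set of inputs with given $F(r)$ and $r^{\CC_e}$ is a Cartesian product over the cells of $e$.
\end{itemize}
In both cases the algorithm can be taken in the form
\begin{subequations}\label{eq:add}
\begin{align}
x^i(t+1)&=\Phi^i_t\big(r^i,x^i(t),\{y^j(t)\}_{j:\,i\in B^j}\big)+f^i(t),\\
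y^i(t)&=\Gamma^i_t(r^i,x^i(t))+g^i(t),
\end{align}
\end{subequations}
with real states and messages, where all finitely supported sequences $f^i,g^i$ are admissible. The maps $\Phi^i_t$ and $\Gamma^i_t$ need not be continuous.
\end{thm}
\begin{IEEEproof}
Let $(e,S)$ and $(e',S')$ be disjoint cells, and let $F(r)=F(r')=F(r'')$ as in~\eqref{eq:corner}. Fix an execution on $r$. Privacy gives an execution on $r'$ with the same view of $e$, and one on $r''$ with the same view of $e'$. Use these two for the blocks $S$ and $S'$, and the first execution for the remaining agents. By~\eqref{eq:cut}, Lemma~\ref{lem:splice} applies. It yields an execution on $r'''$ in which the outputs in $S$ converge to $F(r')$. Hence~\eqref{eq:corner} is necessary. Its sufficiency, with an algorithm of the form~\eqref{eq:add}, is proved in the appendix.

For (b), take two inputs with the same $F(r)$ and $r^{\CC_e}$. Under full privacy they have executions with the same view of $e$. By Lemma~\ref{lem:splice}, taking any one cell from the second input and the rest from the first preserves $F$. This gives the product property. Conversely, in a product set one can pass between any two inputs by changing one cell at a time, so the algorithm of (a) is fully private.
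\end{IEEEproof}

\begin{cor}[Optimization is deterministically private]\label{cor:opt}
Suppose that, for all $r$, $F(r)$ is the unique solution $x$ of $\sum_i\psi^i(x,r^i)=0$. Then $F$ has a deterministically private algorithm for every strongly connected digraph and every family of eavesdroppers. This covers~\eqref{eq:wa} and the minimizer of a sum of differentiable strongly convex costs.
\end{cor}
\begin{IEEEproof}
A change on $S$ preserves $x=F(r)$ exactly when it preserves $\sum_{i\in S}\psi^i(x,r^i)$. Two such changes on disjoint sets can be made together.
\end{IEEEproof}

\begin{rem}[The role of asymptotic convergence]
In algorithm~\eqref{eq:add} the outputs settle in finite time, but no agent can know that the obfuscation has ended. Every finite record of transmissions is compatible with every input. This is why the additional obstructions for terminating protocols~\cite{Kush,CI} do not arise.
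\end{rem}

\subsection{Stochastic privacy}
Corollary~\ref{cor:opt} and~\eqref{eq:ideal} suggest that random obfuscation should keep the leakage of the weights bounded. The next result, proved in the appendix, shows that this fails whenever two cells are disjoint.

\begin{thm}[Leakage region of weighted averaging]\label{thm:sto}
Consider the setting of Definition~\ref{def:sto}, and let $n=\log(1/\delta)\ge16$. There is a constant $C$, depending only on the digraph and the eavesdroppers, with the following properties.
\begin{itemize}
\item[(a)] Let $(e,S)$ and $(e',S')$ be disjoint cells, $i\in S$ and $j\in S'$. Every $\delta$-accurate algorithm satisfies
\[
\Lambda^i_e+\Lambda^j_{e'}\ge\log n-4\log\log n-C.
\]
\item[(b)] For every fractional vertex cover $\lambda$ of the disjointness graph, some $\delta$-accurate algorithm satisfies
\[
\Lambda_e^i\le\lambda_c\log n+C
\]
for all cells $c=(e,S)$ and all $i\in S$.
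\end{itemize}
Hence, for $\lambda\ge0$, the bounds $\Lambda^i_e\le(\lambda_c+o(1))\log\log(1/\delta)$ can be met simultaneously as $\delta\to0$ if and only if $\lambda$ is a fractional vertex cover.
\end{thm}

The idea of the lower bound is geometric. Each of two inputs is a line whose slope is the weight, and the agents must locate the intersection point. The lines remain independent given the transmissions. This forces the \emph{shape} of the remaining uncertainty about the point to depend on the slopes. We show that an algorithm with small leakage must pass through the $n$ scales between $1$ and $\delta$ gradually. At each scale it reveals part of that shape.

\begin{cor}[Deterministic privacy need not upgrade]\label{cor:gap}
In the setting of Definition~\ref{def:sto}, the leakages can be kept bounded as $\delta\to0$ if and only if every two cells intersect. If $i$ and $j$ lie in disjoint cells of $e$ and $e'$, every randomized algorithm whose outputs converge to $x^\star$ in probability has $\Lambda^i_e+\Lambda^j_{e'}=\infty$ over the infinite horizon.
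\end{cor}
\begin{IEEEproof}
The zero vector is a cover exactly when the graph has no edge. For the second claim, project the outputs onto $[0,1]$. They then converge in mean square, so Theorem~\ref{thm:sto}(a) applies for arbitrarily small $\delta$.
\end{IEEEproof}

\begin{rem}[Scope]
Lemma~\ref{lem:splice} also holds for delay-free differential equations with unique solutions, because the spliced trajectories form a solution. The necessity in Theorem~\ref{thm:det} thus covers the model of~\cite{RK}. The proof of Theorem~\ref{thm:sto}(a) uses rounds, and we do not claim it for exactly zero delay. It bounds the amount of information leaked, and does not say which digits of a weight are learned.
\end{rem}

\section{Demonstrative examples}
\subsection{Stochastic and deterministic privacy of one algorithm}
Let an external eavesdropper hear every agent, so that all cells are singletons. For inputs in $[1,2]\times[0,1]$, consider the gradient method
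\[
y^i(t)=w^ix(t)-u^i+g^i(t),\quad x(t+1)=x(t)-\frac{\sum_iy^i(t)}{2N},
\]
in which each $y^i(t)$ is published and every vanishing $g^i$ is admissible. The error contracts by a factor of at most $1/2$ up to a vanishing input, so $x(t)\to x^\star$.

Suppose agent $i$ changes its input to $(\tilde w^i,\tilde u^i)$ without changing $x^\star$. The vanishing signal $g^i(t)-(\tilde w^i-w^i)(x(t)-x^\star)$ then reproduces all transmissions. The method is therefore deterministically private.

The disjointness graph, however, is complete. However the agents independently randomize, this method and every other one have total leakage at least $(N/2-o(1))\log\log(1/\delta)$. The cover $\lambda\equiv1/2$ shows that some algorithm attains this value. One agent can have bounded leakage, but then every other agent leaks at rate at least $1$.

\subsection{Internal eavesdroppers}
In the eight-agent digraph of~\cite{RK}, eavesdropper $1$ hears the agents $\{1,2,3,5,6\}$. Its cells are $\{2\}$, $\{3,4\}$, $\{5\}$ and $\{6,7,8\}$. The smallest possible sum of the four leakage rates is $2$.

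On an undirected ring with $N\ge4$, let every agent be an eavesdropper on its own. Agent $i$ has the single cell $\VV\setminus\{i\}$, and these cells intersect pairwise. Every function then has a fully deterministically private algorithm, and weighted averaging has bounded leakage. If two non-adjacent agents collude, disjoint cells appear and the leakage becomes unbounded. The maximum then loses even deterministic privacy: in~\eqref{eq:corner}, take $r=1$ on $S\cup S'$ and $r=0$ elsewhere, and lower either cell to $0$.

\section{Conclusions}
We characterized the functions that a network can compute with deterministic privacy against a given family of passive eavesdroppers. The only obstruction is the corners condition, which smooth strongly convex optimization always meets. For weighted averaging with uniform inputs, we also found the first-order stochastic leakage region. It shows that a proof of privacy by alternative explanations can coexist with unbounded leakage under every independent randomization. The leakage rates for vector problems, and for delay-free continuous-time coupling, are not settled here.

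\section{Appendix}
We begin with four auxiliary results. The letters $C$ and $c_0$ denote positive constants that may change from line to line. They depend only on the digraph and the eavesdroppers.

\begin{lem}[Auxiliary result 1]\label{lem:prod}
Let two parties hold data that are independent given a public $\sigma$-field $\FF_0$. They send messages in a fixed order, and $\FF_t$ is generated by $\FF_0$ and the first $t$ messages. Each message is a function of the sender's data and the public past. Then the data are independent given $\FF_\tau$ for every bounded stopping time $\tau$. Moreover, a message does not change the posterior of the other party's data.
\end{lem}
\begin{IEEEproof}
If $X,Y$ are independent given $\FF_t$ and the next message $M$ is a function of $X$ and $\FF_t$, then $(X,M)$ and $Y$ are independent given $\FF_t$. Both claims follow by induction. For $\tau$, split according to its value.
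\end{IEEEproof}

\begin{lem}[Auxiliary result 2]\label{lem:ineq}
\begin{itemize}
\item[(a)] If $X$ has density $q$, and $\tilde q\ge0$ has integral $K$, then $\E(\log\tilde q(X)-\log q(X))_+\le\log(1+K)$.
\item[(b)] If $U$ is the difference of two i.i.d.\ real variables, $s>0$ and $0<\epsilon\le1$, then $\PP(|U|\le\epsilon s)\ge\frac{\epsilon}{5}\PP(|U|\le s)$.
\item[(c)] If a bounded real $X$ has a density, then $\E\sqrt{|X|}\ge c_0\,\ee^{h(X)/2}$.
\item[(d)] Let $\mathsf{H}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For bounded $\phi$,
\[
\Big|\int\phi\,d(Q-Q')\Big|^2\le2\,\mathsf{H}^2(Q,Q')\int\phi^2\,d(Q+Q').
\]
\end{itemize}
\end{lem}
\begin{IEEEproof}
For (a), use $(\log y)_+\le\log(1+y)$ and Jensen's inequality. Statement (b) is a weak form of a result in~\cite{AY}. Cut the line into intervals of length $\epsilon s$, with masses $m_k$. The left side is at least $\sum m_k^2$, while
\[
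\PP(|U|\le s)\le\sum_{|k-l|\le\lceil1/\epsilon\rceil}m_km_l\le\frac5\epsilon\sum m_k^2 .
\]
For (c), comparison with the density $\ee^{-\sqrt{|x|}/\theta}/(4\theta^2)$, where $\theta=\E\sqrt{|X|}$, gives $h(X)\le1+\log(4\theta^2)$. Statement (d) is the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{lem}[Auxiliary result 3]\label{lem:two}
In the setting of Lemma~\ref{lem:prod}, let the parties' data include $(a,u)$ and $(b,v)$, respectively. Given $\FF_0$, let these pairs be uniform on axis-parallel unit squares in $[1,2N]\times[0,N]$. Put $x=(u+v)/(a+b)$. Suppose that, after $T$ messages, some $\FF_T$-measurable $\hat x$ has $\|\hat x-x\|_2\le3\delta$, where $n=\log(1/\delta)\ge16$. Then
\[
\Lambda:=I(a,b;\FF_T\mid\FF_0)\ge\log n-4\log\log n-C.
\]
\end{lem}
\begin{IEEEproof}
We may assume $\Lambda\le\log n$. Write $X\preceq Y$ if $\E(X-Y)_+\le C\log n$, and $X\approx Y$ if $X\preceq Y\preceq X$. Write $\asymp$ for equality up to constant factors. All constants below are uniform over stopping times and scales.

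\emph{Step 1: smoothing.} Add independent uniform variables on $[0,\delta]$ to $u$ and $v$, leaving the messages unchanged, and redefine $x$ accordingly. We keep the same letters. Then $\|\hat x-x\|_2\le4\delta$. Since $\Lambda$ is finite, the posteriors of $(a,u)$ and $(b,v)$ given $\FF_t$ now have densities $\mu_t$ and $\nu_t$. They satisfy $\mu_0,\nu_0\le1$ and $\mu_t(u|a),\nu_t(v|b)\le1/\delta$. Set
\[
p=ax-u=v-bx,\qquad P=(x,p),\qquad w=(a,b).
\]
For fixed $w$, the map $P\mapsto(u,v)$ has Jacobian $a+b\asymp1$.

The variables $a\hat x-u$ and $v-b\hat x$ are independent given $\FF_T$, and both are within $C\delta$ of $p$ in $\|\cdot\|_2$. Therefore
\begin{equation}\label{eq:var}
\E\operatorname{Var}(a\hat x-u\mid\FF_T)\le C\delta^2 .
\end{equation}
Thus $P$ can be estimated from $\FF_T$ with error $C\delta$, so $h(P|\FF_T)\le-2n+C$. The density bounds give $h(P|w,\FF_T)\ge-2n-C$. Hence
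\begin{equation}\label{eq:withP}
I(w;P,\FF_T\mid\FF_0)\le\Lambda+C\le C\log n.
\end{equation}

\emph{Step 2: density determines distance.} Fix a stopping time $\tau\le T$, condition on $\FF_\tau$, and drop it from the notation. Expectations in $\preceq$ are still unconditional. Define
\[
\bar\mu(P)=\!\int\!\mu(s,sx-p)\,ds,\quad\bar\nu(P)=\!\int\!\nu(s,sx+p)\,ds .
\]
Both are at most $1/\delta$. The density of $(a,b,P)$ is $(a+b)\mu(a,u)\nu(b,v)$. So $P$ has a density $\pi\asymp\bar\mu\bar\nu$, and the density $q$ of $a$ given $(b,P)$ satisfies $q\asymp\mu/\bar\mu$.

Now $\E\log q(a)=I(a;b,P,\FF_\tau|\FF_0)\le C\log n$ by~\eqref{eq:withP}. Also $\E(-\log q(a))_+\le\log2$, by Lemma~\ref{lem:ineq}(a) with $\tilde q=1$ on the range of $a$. The same holds for $b$, so
\begin{equation}\label{eq:bar}
\log\mu(a,u)\approx\log\bar\mu(P),\quad\log\nu(b,v)\approx\log\bar\nu(P).
\end{equation}

Draw a fresh pair $(b',v')$ from $\nu$. Let $P'=(x',p')$ be the point defined by $(a,u)$ and $(b',v')$. Relation~\eqref{eq:bar} holds for these variables too. Given $(a,u)$, the variables $x,x'$ are independent, with densities $\asymp\bar\nu(P)$ and $\asymp\bar\nu(P')$.

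Two points determine a line. Precisely, $(a,u,x,x')\mapsto(P,P')$ is injective for $x\ne x'$ and has Jacobian $|x-x'|$. So $(P,P')$ has density
\[
\asymp\ \mu(a,u)\,\bar\nu(P)\,\bar\nu(P')/|x-x'| .
\]
Apply Lemma~\ref{lem:ineq}(a) with $\tilde q=\pi(P)\pi(P')$. This gives
\[
\log\frac{\bar\mu(P)\bar\mu(P')|x-x'|}{\mu(a,u)}\preceq0,
\]
and hence, by~\eqref{eq:bar},
\begin{equation}\label{eq:dist}
\log|x-x'|\preceq-\log\mu(a,u).
\end{equation}
This is an entropy analogue of the energy argument for projections in~\cite{Kauf}.

For a bound in the other direction, condition on $(a,u,x)$. Apply Lemma~\ref{lem:ineq}(a) to $x'$ with $\tilde q=\min\{1/\delta,1/|x-x'|\}$ on the bounded range of $x'$. The integral of $\tilde q$ is at most $Cn$, so $\log\tilde q\preceq\log\bar\nu(P')$. The density of $x'$ is at most $C/\delta$, so $\E(\log(\delta/|x-x'|))_+\le C$. Therefore
\[
-\log|x-x'|\preceq\log\bar\nu(P')\approx\log\nu(b',v').
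\]
With~\eqref{eq:dist}, this yields $\log\mu(a,u)\preceq\log\nu(b',v')$. We may replace $(b',v')$ by $(b,v)$ here, and we may exchange the parties. Thus $\log\mu(a,u)\approx\log\nu(b,v)$.

Let $D_t=\int\mu_t\log\mu_t$ and $D'_t=\int\nu_t\log\nu_t$. The two pairs are conditionally independent, so Jensen's inequality gives
\begin{equation}\label{eq:level}
\log\mu_\tau(a,u)\approx\log\nu_\tau(b,v)\approx D_\tau\approx D'_\tau .
\end{equation}

\emph{Step 3: scales cannot be skipped.} For an integer $1\le k\le n$, let $\tau_k$ be the first $t$ with $\max\{D_t,D'_t\}\ge k$, or $T$ if there is none. Put $\GG_k=\FF_{\tau_k}$.

We have $D_0,D_0'\le0$, and each message changes at most one of $D_t,D'_t$. If level $k$ is reached, then $k$ lies between $D_{\tau_k}$ and $D'_{\tau_k}$. Otherwise, $0<k-D_{\tau_k}\le(n-D_T)_+$. The posterior entropy of $a$ is at most $0$, so
\[
-D_T\le\tfrac12\log\big(2\pi\ee\operatorname{Var}(a\hat x-u\mid\FF_T)\big).
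\]
By~\eqref{eq:var}, $\E(n-D_T)_+\le C$. Hence all four quantities in~\eqref{eq:level} are $\approx k$ at $\tau=\tau_k$.

We draw two consequences. First, Lemma~\ref{lem:ineq}(a) gives $-\log\mu_{\tau_k}(a)\preceq0$ for the marginal density of $a$, and likewise for $b$. So
\begin{equation}\label{eq:spread}
\log\mu_{\tau_k}(u|a)\preceq k,\qquad\log\nu_{\tau_k}(v|b)\preceq k .
\end{equation}
Second, resample $(b,v)$ and then $(a,u)$ from their posteriors. Each replacement moves the point along a line of bounded slope. By~\eqref{eq:dist} and its symmetric version, the resulting conditionally independent copy $P''$ of $P$ satisfies $\log\|P-P''\|\preceq-k$. Let $P_k$ be the first rational point $y$ that minimizes $\E[(\log\|P-y\|+k)_+|\GG_k]$ to within $1$. Then $P_k$ is $\GG_k$-measurable, and
\begin{equation}\label{eq:loc}
\log\|P-P_k\|\preceq-k .
\end{equation}

\emph{Step 4: the shape depends on the slopes.} Let $J$ be the largest power of two with $J\le n/2$, and fix $k\le J$. Given $\GG_k$, draw $w=(a,b)$ and $w'=(a',b')$ independently from the posterior. Let $Q_w$ be the law of \emph{two} independent copies of $P$ and the remaining messages, given $\GG_k$ and $w$. Let $Z=(Z_x,Z_p)$ be the difference of the two copies of $P$, and define
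\begin{align*}
A&=\{(a'Z_x-Z_p)(b'Z_x+Z_p)>0\},\\
\Delta_k&=\E\,|Q_w(A)-Q_{w'}(A)| .
\end{align*}
Let $U$ and $V$ be the differences of the two copies of $u$ and of $v$. Under either law, they are independent, symmetric and atomless. Under $Q_{w'}$ the two factors in $A$ equal $U$ and $V$, so $Q_{w'}(A)=1/2$. Under $Q_w$ they equal
\begin{equation}\label{eq:forms}
U+\alpha\frac{U+V}{a+b}\quad\text{and}\quad V+\beta\frac{U+V}{a+b},
\end{equation}
where $\alpha=a'-a$ and $\beta=b'-b$.

Suppose $\alpha,\beta>0$, and put $\kappa=1/(16N)$. Then $A$ contains $\{UV>0\}$. It also contains the part of $\{UV<0\}$ where $|U|\le\kappa\alpha|V|$ or $|V|\le\kappa\beta|U|$. These two cases are disjoint, and signs are independent of magnitudes. Hence
\[
Q_w(A)-\tfrac12\ge\tfrac12Q_w(|U|\le\kappa\alpha|V|)+\tfrac12Q_w(|V|\le\kappa\beta|U|).
\]
One of $|U|\le\sqrt{\alpha/\beta}\,|V|$ and $|V|\le\sqrt{\beta/\alpha}\,|U|$ always holds. Apply Lemma~\ref{lem:ineq}(b) with $\epsilon=\kappa\sqrt{\alpha\beta}$ to $U$ given $V$, and to $V$ given $U$. We obtain $Q_w(A)-\frac12\ge c_0\sqrt{\alpha\beta}$.

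Given $\GG_k$, the variables $\alpha,\beta$ are independent and symmetric, and their entropies are at least those of $a$ and $b$. Lemma~\ref{lem:ineq}(c) and Jensen's inequality now give
\begin{equation}\label{eq:low}
\Delta_k\ge c_0\,\ee^{h(w|\GG_k)/2}\ge c_0\,\ee^{-\Lambda/2}.
\end{equation}

\emph{Step 5: the shape is soon revealed.} For $l\in\{1,2,4,\dots,J\}$, define $A_l$ like $A$, with $P_{k+l}$ in place of $P$ in both copies. We claim that
\begin{equation}\label{eq:sym}
\E\,(Q_w+Q_{w'})(A\triangle A_l)\le C(\log n)/l .
\end{equation}
Put $\rho=\ee^{-k-l/2}$. On $A\triangle A_l$, either $\|P-P_{k+l}\|>\rho$ in one copy, or one factor in $A$ has absolute value at most $C\rho$. After averaging, each copy has the original law. So the first event has probability at most $C(\log n)/l$, by~\eqref{eq:loc} and Markov's inequality.

In the first factor, the coefficient of $U$ is $1$ under $Q_{w'}$ and $(a'+b)/(a+b)\ge1/(2N)$ under $Q_w$. Given the slopes and the other three intercepts, a small first factor therefore confines the first copy of $u$ to an interval of length $C\rho$. By~\eqref{eq:spread}, this has probability at most
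\[
\PP\big(\mu_{\tau_k}(u|a)>\ee^{k+l/4}\big)+C\rho\,\ee^{k+l/4}\le C(\log n)/l .
\]
The second factor is treated in the same way. This proves~\eqref{eq:sym}.

Let $I_k=I(w;\GG_k|\FF_0)$, which is nondecreasing and at most $\Lambda$. Recall that $\mathsf{H}$ is a metric, and that $\mathsf{H}^2$ is subadditive over products and at most the relative entropy. Compare the one-copy laws under $w$ and $w'$ with the law given $\GG_k$ alone. With both copies restricted to $\GG_{k+l}$, this gives
\[
\E\,\mathsf{H}^2(Q_w,Q_{w'})\le8(I_{k+l}-I_k).
\]
Without the restriction, the bound is $C\log n$ by~\eqref{eq:withP}. Now write
\[
1_A=1_{A_1}+\sum_{l=2,4,\dots,J}(1_{A_l}-1_{A_{l/2}})+(1_A-1_{A_J}).
\]
Apply Lemma~\ref{lem:ineq}(d) to each term, then the Cauchy--Schwarz inequality and~\eqref{eq:sym}. We get
\[
\Delta_k\le C\sum_{l=1,2,4,\dots,J}\sqrt{\frac{(I_{k+l}-I_k)\log n}{l}}+\frac{C\log n}{\sqrt J}.
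\]
By telescoping, $\sum_{k=1}^J(I_{k+l}-I_k)\le l\Lambda\le l\log n$. There are at most $C\log n$ values of $l$, and $J>n/4$. By concavity of the square root, the average of $\Delta_k$ over $k\le J$ is at most $C(\log n)^2/\sqrt n$. Comparison with~\eqref{eq:low} completes the proof.
\end{IEEEproof}

For a cell $c=(e,S)$, the \emph{observer of $c$} sees the inputs and seeds of all agents outside $S$, and all transmissions except those of $S\setminus\OO_e$. It sees at least as much as $e$.

\begin{lem}[Auxiliary result 4]\label{lem:mpc}
Let $\mathcal{J}$ be a family of pairwise intersecting cells. Consider a randomized map with rational probabilities that takes one finite-valued argument from each agent and returns one finite-valued result to each agent. The network can evaluate it \emph{hidden from $\mathcal{J}$}, in the following sense. For each $(e,S)\in\mathcal{J}$, the law of the observer's view of the evaluation, given all arguments and results, depends only on the arguments and results outside $S$.
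\end{lem}
\begin{IEEEproof}
We use the following theorem of Hirt and Maurer~\cite{HM}. Suppose all pairs of parties have secure channels, and no two sets in a given family cover all parties. Then every finite function has a protocol in which the law of the joint view of each set in the family depends only on that set's arguments and results.

The sets $\VV\setminus S$, $(e,S)\in\mathcal{J}$, form such a family. The map's randomness is supplied as the modular sum of one uniform argument from each agent. It remains to provide the channels.

Fix $(e,S)\in\mathcal{J}$ with $|S|\ge2$. Each $j\in S\setminus\OO_e$ broadcasts a uniform element $\eta^j$ of a finite abelian group. The audiences of these agents cover $S$ and have a connected intersection graph. For each edge $\{j,j'\}$ of a spanning tree, an agent in $B^j\cap B^{j'}$ publishes $\eta^j-\eta^{j'}$. All of $S$ can then compute the element at the root, which is independent of the observer's view.

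To send a message from $i$ to $i'$, add one fresh such key for every cell of $\mathcal{J}$ that contains both agents, and publish the sum. If $i,i'\in S$, the observer of $(e,S)$ sees an independent uniform element. Otherwise, the message already belongs to the view of $\VV\setminus S$ in the protocol of~\cite{HM}.
\end{IEEEproof}

\medskip
We now prove the main results.

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:det}]
The agents maintain a public profile $z$ and, for each cell, a record of edits to $z$. Local tests certify that the edits turn $z$ into the true input without changing $F$. The use of causal pasts comes from the theory of asynchronous automata~\cite{Ziel}, and the recovery mechanism is local checking with global reset~\cite{APVD}.

\emph{Certificates.} An \emph{edit} $\alpha$ consists of a cell with agent set $S_\alpha$, an integer stamp, and new input values for $S_\alpha$. For a finite set $D$ of edits, $z\cdot D$ is obtained from $z$ by writing these values in the order of the stamps, with ties broken by a fixed rule. The \emph{record} of a cell is a finite set of edits of that cell. Each edit $\alpha$ in it carries finite sets of edits $H^i_\alpha$, $i\in S_\alpha$. Put
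\[
H_\alpha=\{\alpha\}\cup\bigcup_{i\in S_\alpha}H^i_\alpha .
\]
Agent $i$ holds $z$ and the records of the cells that contain it. It lists their edits $\alpha_1,\dots,\alpha_m$ by stamp and tests that
\begin{itemize}
\item[(i)] the stamps are distinct, $H^i_{\alpha_1}=\emptyset$, and $H^i_{\alpha_{l+1}}=H_{\alpha_l}$ for $l<m$;
\item[(ii)] $F(z\cdot H_{\alpha_l})=F(z)$ for all $l$;
\item[(iii)] $r^i$ is the value written by $\alpha_m$, or $r^i=z^i$ if $m=0$.
\end{itemize}
A \emph{certificate for $r$} is a choice of $z$ and records that passes all tests. For example, $z=r$ with empty records is one.

Let $L$ be the set of all edits in the records of a certificate. Write $\beta\prec\alpha$ if $S_\beta$ meets $S_\alpha$ and $\beta$ has the smaller stamp. Call $D\subseteq L$ \emph{closed} if $\beta\in L$ and $\beta\prec\alpha\in D$ imply $\beta\in D$. By (i) and induction on stamps, $H_\alpha$ is the smallest closed set containing $\alpha$. By (iii), $z\cdot L=r$.

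\emph{Claim 1: $F(z\cdot D)=F(z)$ for every closed $D$. In particular, $F(z)=F(r)$.}

We use induction on $|D|$, the empty case being trivial. If $D$ has a unique $\prec$-maximal element $\alpha$, then $D=H_\alpha$ and (ii) applies. Otherwise, take two maximal elements $\alpha,\beta$. By (i), their cells are disjoint. The sets $D\setminus\{\alpha,\beta\}$, $D\setminus\{\alpha\}$ and $D\setminus\{\beta\}$ are closed, so they preserve $F$. Condition~\eqref{eq:corner}, based at $z\cdot(D\setminus\{\alpha,\beta\})$, gives the claim.

\emph{Claim 2: Let $r'$ differ from $r$ only on a cell $c=(e,S)$, with $F(r')=F(r)$. Then any certificate for $r$ can be turned into one for $r'$ by changing only the record of $c$.}

Add to that record an edit $\alpha$ that writes $(r')^S$ and has a stamp larger than all others. Choose the sets $H^i_\alpha$ as (i) requires. Only test (ii) for $\alpha$ needs proof.

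Start with $D=L$, for which $F(z\cdot(D\cup\{\alpha\}))=F(r')=F(z)$. While $D\not\subseteq H_\alpha$, take $\beta\in D\setminus H_\alpha$ with the largest stamp. Since $H_\alpha$ is closed, $\beta$ is maximal in $D$ and $S_\beta\cap S=\emptyset$. The sets $D$ and $D\setminus\{\beta\}$ preserve $F$ by Claim~1, and so does $D\cup\{\alpha\}$. By~\eqref{eq:corner} based at $z\cdot D$, the set $(D\setminus\{\beta\})\cup\{\alpha\}$ preserves $F$ too. Replace $D$ by $D\setminus\{\beta\}$ and repeat. At the end $D\cup\{\alpha\}=H_\alpha$, which proves the claim.

\emph{The algorithm.} Each agent stores its own copies of $z$ and of its records, and outputs $F$ of its copy of $z$. All states and messages range over sets of at most continuum cardinality. We encode them as real numbers, and read any number that is not a code as a fixed default.

Time is divided into epochs of $2N+1$ rounds, and all other memory is cleared when an epoch starts. In the first round, agent $i$ broadcasts its copy of $z$. It also broadcasts its copy of the record of each cell $(e,S)$ with $i\in S\setminus\OO_e$. It raises a flag if one of its tests fails or if a received copy differs from its own. During the next $N$ rounds, raised flags are relayed to all agents. In the last $N$ rounds, if a flag was raised, the agents publish their inputs, set $z=r$ and empty all records. Otherwise, they send $0$ and keep their copies. Adding $f^i$ and $g^i$ to the encoded states and messages gives~\eqref{eq:add}.

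Consider the first epoch that starts after all obfuscation has ended. If a flag is raised, the epoch ends with a certificate for $r$. If none is raised, all copies of $z$ agree by strong connectivity. All copies of the record of $(e,S)$ agree because the audiences of $S\setminus\OO_e$ connect $S$. So the agents already hold a certificate. In both cases they keep the certificate forever, and by Claim~1 they output $F(r)$.

\emph{Privacy.} Fix an execution on $r$, and let $r'$ and $c=(e,S)$ be as in Claim~2. Let $t_0$ be the start of an epoch after the one just considered. On input $r'$, leave the signals outside $S$ unchanged. For $i\in S$, choose $g^i$ to reproduce the original messages before $t_0$. Choose $f^i$ so that the state at $t_0$ holds the certificate of Claim~2. Let both signals vanish from $t_0$ on, so that they are admissible.

No flag is raised after $t_0$. The messages in the two executions differ only in the record of $c$, which no agent of $\OO_e$ transmits. The view of $e$ is therefore unchanged. Hence $\mathcal{Y}_e(r)\subseteq\mathcal{Y}_e(r')$, and equality follows by symmetry.
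\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sto}(a)]
Let $\FF_0$ be generated by all inputs except $r^i,r^j$, and by all seeds outside $S\cup S'$. The two parties are $S$ and $S'$. Their messages are the transmissions whose audience lies within neither $S$ nor $S'$, listed round by round in a fixed order. Transmissions of the remaining agents are functions of the public past, so Lemma~\ref{lem:prod} applies. Take
\[
(a,u)=r^i,\qquad(b,v)=\sum_{k\ne i}r^k .
\]
Then $x=x^\star$. The outputs $\hat x^i$ and $\hat x^j$ are independent given $\FF_T$, so $\E\operatorname{Var}(\hat x^i|\FF_T)\le\|\hat x^i-\hat x^j\|_2^2\le4\delta^2$. Thus $\hat x=\E[\hat x^i|\FF_T]$ has error at most $3\delta$. Lemma~\ref{lem:two} and conditional independence give
\[
I(w^i;\FF_T)+I(w^j;\FF_T)\ge\log n-4\log\log n-C .
\]

Let $\Pi$ consist of the transmissions whose audience meets both $S$ and its complement. By~\eqref{eq:cut}, $e$ sees $\Pi$. The variables $\Pi$, $r^{-i}$ and $\omega^{\VV\setminus S}$ determine $\FF_T$. By Lemma~\ref{lem:prod} for the parties $S$ and $\VV\setminus S$, the seeds $\omega^{\VV\setminus S}$ are independent of $w^i$ given $(\Pi,r^{-i})$. Hence
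\[
I(w^i;\FF_T)\le I(w^i;\Pi\mid r^{-i})\le\Lambda^i_e .
\]
The same argument applies to $j$ and $e'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sto}(b)]
We first apply the standard half-integral rounding. Truncate $\lambda$ at $1$, and publish a uniform $\theta\in(0,1/2)$. Replace $\lambda_c$ by $0$ if $\lambda_c<\theta$, by $1$ if $\lambda_c>1-\theta$, and by $1/2$ otherwise. The result is a cover whose mean is the truncated $\lambda$. It thus suffices to treat covers with values in $\{0,1/2,1\}$.

Let $\II$ and $\HH$ be the sets of cells with values $0$ and $1/2$, and put $m=|\HH|$. The family $\II$ is pairwise intersecting, and so is $\II\cup\{c\}$ for each $c\in\HH$.

\emph{The algorithm.} Let $\sigma_t=2^{-t}$. The number of steps $T\le Cn$ is fixed below. Let $[\cdot]$ denote rounding to multiples of a unit $\epsilon\le\sigma_T/n$, with $1/\epsilon$ an integer. Sums of rounded numbers are taken modulo a large multiple of $\epsilon$, with representatives centered at zero.

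Split $[1,2]$ into $\lceil\sqrt n\rceil$ equal intervals, and let $\hat w^i$ be the midpoint of the one that contains $w^i$. Put $W=\sum_iw^i$, $\hat W=\sum_i\hat w^i$ and $x_0=0$. Step $t$ uses Lemma~\ref{lem:mpc} as follows, with fresh randomness throughout.
\begin{enumerate}
\item For each $c\notin\II$, the $N$ agents obtain uniformly random additive shares of $[\zeta_{c,t}]$. If $c\in\HH$, then $\zeta_{c,t}\sim\mathcal{N}(0,\sigma_t^2)$, and this is hidden from $\II\cup\{c\}$. If $\lambda_c=1$, then $\zeta_{c,t}\sim\mathcal{N}(0,\sigma_t^2/n)$, and this is hidden from $\{c\}$.
\item Agent $i$ forms $q^i$ by adding all its shares to $[w^ix_t-u^i]$.
\item From the arguments $(q^i,\hat w^i)$, and hidden from $\II$, all agents obtain $x_{t+1}$. This is the number
\begin{equation}\label{eq:step}
x_t-\frac{\sum_iq^i}{\hat W}+\sigma_t\sqrt{m+1-m/\hat W^2}\;\xi_t,
\end{equation}
projected onto $[0,1]$ and rounded, where $\xi_t\sim\mathcal{N}(0,1)$.
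\end{enumerate}
The output is $x_T$. We analyze these maps with their exact probabilities. The observations used below take finitely many values, so rational approximation changes the error and the mutual informations arbitrarily little.

\emph{Accuracy.} Put $z_t=x_t-x^\star$. Then $\sum_iq^i=Wz_t+\sum_{c\notin\II}\zeta_{c,t}+d_t$, where $d_t$ accounts for rounding and overflow. For a large enough modulus, $\|d_t\|_2\le C\epsilon$. So~\eqref{eq:step} equals $x^\star+\beta_t+\gamma_t$, with
\begin{align*}
\beta_t&=\Big(1-\frac{W}{\hat W}\Big)z_t-\frac1{\hat W}\Big(d_t+\sum_{\lambda_c=1}\zeta_{c,t}\Big),\\
\gamma_t&=\sigma_t\sqrt{m+1-m/\hat W^2}\;\xi_t-\frac1{\hat W}\sum_{c\in\HH}\zeta_{c,t}.
\end{align*}
The coefficient of $\xi_t$ makes $\gamma_t\sim\mathcal{N}(0,(m+1)\sigma_t^2)$ for all inputs. Since $|1-W/\hat W|\le1/\sqrt n\le1/4$, induction gives
\begin{equation}\label{eq:rate}
\|z_t\|_2\le C\sigma_t,\qquad\|\beta_t\|_2\le C\sigma_t/\sqrt n .
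\end{equation}
Some $T\le Cn$ therefore gives error at most $\delta/2$.

\emph{Leakage.} Fix $c=(e,S)$ and $i\in S$. Give the observer of $c$ both $r^{-i}$ and $x^\star$, at the cost~\eqref{eq:ideal}. We use a standard bound. The information in a sequence of observations is at most the sum of the expected relative entropies between their conditional laws and any reference laws that depend only on what the observer already knows.

Suppose $c\in\II$. For a cell in $\HH$, the shares outside $S$ are uniform and independent of the shared value. By Lemma~\ref{lem:mpc}, the observer's view can thus be generated from $r^{-i}$, the iterates $x_t$, and the rounded noises of the cells with value $1$. These noises are independent of the inputs. As the reference for $x_{t+1}$, take the projected and rounded law $\mathcal{N}(x^\star,(m+1)\sigma_t^2)$, which results from deleting $\beta_t$. Given the inputs, the past and all $\zeta_{c',t}$, deleting $\beta_t$ shifts a Gaussian of variance at least $\sigma_t^2$. By convexity, data processing and~\eqref{eq:rate}, step $t$ costs at most $\E\beta_t^2/(2\sigma_t^2)\le C/n$. Hence $\Lambda_e^i\le C$.

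Suppose $c\notin\II$. Give the observer all arguments $(q^k,\hat w^k)$, $k\in\VV$, and all randomness except that used for the shares of $c$. The shares of $c$ within $S$ are uniform subject to their sum, and so are the $q^k$, $k\in S$. Apart from $\hat w^i$, the only new observation in step $t$ whose conditional law depends on $r^i$ is therefore
\[
[w^ix_t-u^i]+[\zeta_{c,t}]=[w^iz_t+p^i]+[\zeta_{c,t}].
\]
Here $z_t$ and $p^i=-\sum_{k\ne i}(w^kx^\star-u^k)$ are known to the observer.

Split $[1,2]$ into $K=\lceil\sqrt n\rceil^{2\lambda_c}$ equal intervals, and also reveal the midpoint $\tilde w$ of the one that contains $w^i$. This costs $\log K$ and determines $\hat w^i$. As the reference, use the law with $\tilde w$ in place of $w^i$. The observation is a function of $[w^iz_t+p^i]+\zeta_{c,t}$. So, for both possible values of $\lambda_c$, step $t$ costs at most
\[
\frac{\E(|z_t|/K+\epsilon)^2}{2\operatorname{Var}\zeta_{c,t}}\le\frac Cn .
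\]
Summing over the $T$ steps gives $\Lambda^i_e\le\log K+C\le\lambda_c\log n+C$.
\end{IEEEproof}

\end{document}
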